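# The Sharp Cost of Changing the Smoothing Matrix in Anisotropic Gaussian Smoothing Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic Gaussian smoothing gradient descent (AGS-GD) follows the gradient of a Gaussian average of the objective, with a smoothing matrix that may change at every step. For convex, $L$-smooth functions, the convergence theorem of Starnes, Zhang, Reshniak and Webster charges each change separately, at a price that is first order in its size. We show that the whole charge can be replaced by a multiple of the squared $p$-variation of the sequence of matrices, for any $1\le p\le\infty$. After $T$ steps the multiplier has order $1$ if $p<2$, order $(\log\log T)^2$ if $p=2$, and order $(\log T)^{1-2/p}$ if $p>2$. The constants do not depend on the dimension or on the conditioning of the matrices, which may be chosen adaptively. We also prove a lower bound that matches up to a universal constant for every $p$ and $T$. It holds in high dimension even for isotropic smoothing started at a minimizer.

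## 1 Introduction

Averaging an objective against a Gaussian suppresses the small fluctuations that trap gradient descent (GD). Starnes, Zhang, Reshniak and Webster [1] let the shape of the Gaussian change during the run, so that different directions are smoothed at different times. Each step then descends a different function, and a later step can undo earlier progress. This paper determines how much can be lost in this way on convex problems.

We consider
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is convex, $L$-smooth, and has a minimizer $x_*$. In the normalization of [1], the smoothing of $f$ by $\Sigma\in\mathbb R^{d\times d}$ is
$$f_\Sigma(x)=\frac1{\pi^{d/2}}\int_{\mathbb R^d}f(x+\Sigma u)e^{-\|u\|^2}\,du=\mathbb E f(x+\Sigma u),\qquad u\sim N(0,\tfrac12I_d).$$
AGS-GD is the iteration $x_t=x_{t-1}-\lambda\nabla f_{\Sigma_t}(x_{t-1})$. For $0<\lambda\le1/L$, Theorem 3.1 of [1] gives
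$$f(x_T)-f(x_*)\le\frac{\|x_0-x_*\|^2}{2\lambda T}+\frac{Ld}{4T}\sum_{t=1}^T\|\Sigma_t\|^2+\frac1T\sum_{t=1}^{T-1}t\,B(\Sigma_t,\Sigma_{t+1}),\tag{1}$$
where $B(\Sigma,\Gamma)$ is any bound on $\sup_x|f_\Sigma(x)-f_\Gamma(x)|$. (We state what the proof in [1] yields. The printed statement omits $\lambda$ and lists the weights of the last sum in reverse order.)

The last term of (1) is the cost of changing the matrix. For $\Sigma_t=\sigma_tI_d$, the best choice of $B$ valid for all $f$ is $\frac{Ld}4|\sigma_{t+1}^2-\sigma_t^2|$. A small persistent fluctuation in $\sigma_t$ therefore makes this term grow linearly in $T$.

We measure change differently. The *$p$-variation* of a finite sequence of matrices $\Theta=(\Theta_t)$ is
$$V_p(\Theta)=\max_{t_0<t_1<\dots<t_m}\Big(\sum_{i=1}^m\|\Theta_{t_i}-\Theta_{t_{i-1}}\|_F^p\Big)^{1/p},$$
and $V_\infty(\Theta)$ is the diameter of the sequence. Put
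$$\kappa_p(T)=\sum_{n=1}^{\lfloor\log_2(T+1)\rfloor}n^{-\frac12-\frac1p}.$$
Theorem 3.1 shows that, up to universal constants, the last term of (1) can be replaced by $L\kappa_p(T)^2V_p^2$, where $V_p$ is the $p$-variation of the second half of the schedule. For fixed $p$ and large $T$,
$$\kappa_p(T)^2\asymp\begin{cases}1,&1\le p<2,\\(\log\log T)^2,&p=2,\\(\log T)^{1-2/p},&2<p\le\infty.\end{cases}\tag{2}$$
Theorem 4.1 shows that $\kappa_p(T)^2$ is the correct factor, uniformly in $p$ and $T$.

We end the introduction with notation. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The letters $c,C$ denote positive universal constants whose values may change from line to line.

### 1.1 Related Works

Nesterov and Spokoiny [3] analyze Gaussian smoothing with a fixed radius. Varying radii are studied by Iwakiri et al. [4] and by Starnes, Dereventsov and Webster [2]. Theorem 3.1 of [2] is the isotropic form of (1) and charges only increases of $\sigma_t^2$, again to first order. The experiments in [1] choose the matrices by covariance matrix adaptation [5], which need not produce a monotone schedule.

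A second route to bounds for AGS-GD is to treat all of the smoothing as an error. The suffix-averaging argument of Shamir and Zhang [6], in the general form of Lin, Rosasco, Villa and Zhou [7, Theorem 2.3], then gives a cost of order
$$L\sum_{t=1}^T\frac{\|\Sigma_t\|_F^2}{T-t+1}.\tag{3}$$
This loses a factor $\log T$ even when the matrix never changes. For the subgradient method such a logarithm is unavoidable [8, 9], and Beretta, Cesari, Colomboni and Paudice [10] recently determined how it depends on the dimension. Those results are expressed through the size of the error in each step. We know of no earlier upper or lower bound in terms of the $p$-variation of a smoothing schedule.

Several of our tools are borrowed. Joint convexity and smoothness of $(x,\Sigma)\mapsto f_\Sigma(x)$ are known in variational inference [11, 12]. Lemma 2.2 is an instance of the observation of Devolder, Glineur and Nesterov [13] that a gradient computed at a shifted point is an inexact oracle with quadratic error. Moreau envelopes serve as potentials in [14]. Lemma 2.3 and its proof are due to Young [15], and lacunary trigonometric series are the classical examples at its critical exponent. Our lower bound also uses stages of geometrically decreasing length whose gradients are specified by a Gram matrix, as in [10].

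The new step in the upper bound is an estimate for the $2$-variation of the derivative with respect to the smoothing matrix along a run. The new step in the lower bound turns the extremal examples for Young's inequality into convex objectives on which AGS-GD climbs.

## 2 Background and preliminary results

This section collects three lemmas, whose proofs are in Appendix A. Throughout, $f$ is convex and $L$-smooth. The matrices are arbitrary elements of $\mathbb R^{d\times d}$, so the symmetric, invertible matrices of [1] are included.

The first lemma treats the smoothing matrix as a second variable. Write
$$Q(x,\Sigma)=\mathbb E\big[\nabla f(x+\Sigma u)\,u^\top\big],$$
and note that $Q(x,0)=0$.

**Lemma 2.1.** For all $x,z,\Sigma,\Gamma$,
$$0\le f_\Gamma(z)-f_\Sigma(x)-\langle\nabla f_\Sigma(x),z-x\rangle-\langle Q(x,\Sigma),\Gamma-\Sigma\rangle\le\frac L2\|z-x\|^2+\frac L4\|\Gamma-\Sigma\|_F^2.$$
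In particular, $f_\Sigma(x)$ is jointly convex in $(x,\Sigma)$, and $f\le f_\Gamma\le f+\frac L4\|\Gamma\|_F^2$.

The functions $f_\Sigma$ and $f_\Gamma$ differ to first order in $\Sigma-\Gamma$. Nevertheless, a gradient step on one behaves like a gradient step on the other, up to a second-order error.

**Lemma 2.2.** Let $0<\lambda\le1/L$ and $x^+=x-\lambda\nabla f_\Sigma(x)$. For all $z$ and $\Gamma$,
$$f_\Gamma(x^+)\le f_\Gamma(z)+\frac{\|x-z\|^2-\|x^+-z\|^2}{2\lambda}+\frac L4\|\Sigma-\Gamma\|_F^2.$$

First-order terms return when the reference matrix $\Gamma$ itself moves. We sum them with Young's inequality.

**Lemma 2.3.** Let $Q_0,\dots,Q_n$ and $\Gamma_0,\dots,\Gamma_n$ be matrices with $Q_0=0$. For $1\le p\le\infty$,
$$\Big|\sum_{k=1}^n\langle Q_k,\Gamma_k-\Gamma_{k-1}\rangle\Big|\le\Big(1+\sum_{m=1}^{n-1}m^{-\frac12-\frac1p}\Big)V_2(Q)\,V_p(\Gamma).$$

## 3 Anisotropic Gaussian smoothing gradient descent

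> **Algorithm 1** (AGS-GD [1]).
> **Require:** $f$, $x_0\in\mathbb R^d$, $\lambda>0$, matrices $\Sigma_1,\dots,\Sigma_T$.
> **For** $t=1,\dots,T$: set $x_t=x_{t-1}-\lambda\nabla f_{\Sigma_t}(x_{t-1})$.

We can now state the main result. It allows the schedule to be compared with any other sequence $\Theta$. The basic case is $\Theta_t=\Sigma_t$, in which the sum in (5) vanishes.

**Theorem 3.1.** Consider Algorithm 1 with $T\ge3$ and $0<\lambda\le1/L$. Let $f$ be convex and $L$-smooth with a minimizer $x_*$. For every $1\le p\le\infty$ and every sequence of matrices $\Theta=(\Theta_t)_{T/2<t\le T}$,
$$f(x_T)-f(x_*)\le\frac{4\|x_0-x_*\|^2}{\lambda T}+\frac{400L}{T}\sum_{t=1}^T\|\Sigma_t\|_F^2+\mathcal C,\tag{4}$$
where
$$\mathcal C=400L\Big(\kappa_p(T)^2\,V_p(\Theta)^2+\sum_{T/2<t\le T}\frac{\|\Sigma_t-\Theta_t\|_F^2}{T-t+1}\Big).\tag{5}$$
Inequality (4) also holds with $\mathcal C=\sum_{T/2<t<T}B(\Sigma_t,\Sigma_{t+1})$.

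The last sentence of the theorem follows from the argument of [1]. Since $\|\Sigma\|_F^2\le d\|\Sigma\|^2$, it recovers (1) up to a constant. The choice $\Theta=0$ recovers (3), and $\Sigma_t=0$ gives the usual rate of GD. The theorem holds for each realized sequence of matrices, so it covers any adaptive or random rule for choosing them.

Two examples show what (5) gains.

First, let $\Sigma_t=\big(t^{-1/4}+\frac12(-1)^tt^{-1/2}\big)I_d$. The smoothing terms of (1) diverge like $LdT^{1/4}$, and (3) has order $LdT^{-1/2}\log T$. With $\Theta_t=t^{-1/4}I_d$ and $p=1$, the smoothing terms of (4) are $O(LdT^{-1/2})$.

Second, suppose that the schedule visits matrices $\Sigma^{(1)},\dots,\Sigma^{(N)}$ in order and stays at each for an arbitrary number of steps. Suppose also that, for some $\frac12<\alpha\le1$,
$$\|\Sigma^{(i)}\|_F\le s,\qquad\|\Sigma^{(i)}-\Sigma^{(j)}\|_F\le s\,(|i-j|/N)^\alpha.$$
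The last term of (1) can have order $Ls^2N^{1-\alpha}$, and (3) can have order $Ls^2\log T$. Here $V_{1/\alpha}\le s$, so the smoothing terms of (4) are at most $Ls^2$ times a constant depending only on $\alpha$.

The proof is in Appendix B. It cuts the run into about $\log_2T$ blocks and attaches to each block a convex function of the smoothing matrix. These functions increase from block to block, up to a loss controlled by the distance travelled. Together with smoothness, this bounds the $2$-variation of their gradients along the schedule, and Lemma 2.3 then bounds the accumulated first-order terms.

## 4 Lower bounds for Gaussian smoothing gradient descent

We now show that the factor $\kappa_p(T)^2$ cannot be improved. The examples start at a minimizer, so smoothing causes all of their error. They are isotropic, so they also apply to the method of [2].

**Theorem 4.1.** Let $1\le p\le\infty$, $T\ge3$ and $L,s>0$. There are a dimension $d\le CT^3$, a convex, $L$-smooth function $f$ on $\mathbb R^d$ with a minimizer $x_*$, and matrices $\Sigma_t=\sigma_tI_d$ with $\sigma_t>0$ and
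$$\max_t\|\Sigma_t\|_F\le s,\qquad V_p(\Sigma_1,\dots,\Sigma_T)\le s,\tag{6}$$
such that Algorithm 1 with $\lambda=1/L$ and $x_0=x_*$ satisfies
$$f(x_T)-f(x_*)\ge c\,L\,\kappa_p(T)^2s^2.$$

The two theorems determine the worst case.

**Corollary 4.2.** Let $\lambda=1/L$ and $T\ge3$. Let $\mathcal W$ be the supremum of $f(x_T)-f(x_*)$ over all dimensions, all convex, $L$-smooth $f$, all $x_0$ with $\|x_0-x_*\|\le R$, and all symmetric, invertible matrices satisfying (6). Then
$$c\Big(\frac{LR^2}T+L\kappa_p(T)^2s^2\Big)\le\mathcal W\le\frac{4LR^2}T+800L\kappa_p(T)^2s^2.$$

By (2), condition (6) keeps the error bounded uniformly in the horizon and the dimension if and only if $p<2$. The proofs are in Appendix C.

## 5 Conclusion

On convex, smooth objectives, the cost of changing the smoothing matrix is controlled by the squared $p$-variation of the schedule. The optimal multiplier has order $\kappa_p(T)^2$, with a transition at $p=2$.

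We have not optimized the constants, and the constant in the lower bound is very small. The lower bound also uses a dimension that grows with $T$, so better estimates may hold in fixed dimension. Like (1), our results concern exact smoothed gradients. They do not address Monte Carlo estimates or the non-convex and stochastic theorems of [1].

## Appendix A Proofs of Background Results

**Proof of Lemma 2.1.** Convexity and smoothness give
$$0\le f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\le\tfrac L2\|w'-w\|^2.$$
Put $w=x+\Sigma u$ and $w'=z+\Gamma u$, and take expectations. Since $\nabla f$ grows at most linearly, $\nabla f_\Sigma(x)=\mathbb E\nabla f(w)$. Also $\mathbb E\|w'-w\|^2=\|z-x\|^2+\frac12\|\Gamma-\Sigma\|_F^2$. This proves the inequality. The final claim is the case $\Sigma=0$, $z=x$. ∎

**Proof of Lemma 2.2.** Apply the upper bound of Lemma 2.1 at $(x^+,\Gamma)$ and the lower bound at $(z,\Gamma)$, and subtract. The terms containing $Q(x,\Sigma)$ cancel, leaving
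$$f_\Gamma(x^+)-f_\Gamma(z)\le\tfrac1\lambda\langle x-x^+,x^+-z\rangle+\tfrac L2\|x^+-x\|^2+\tfrac L4\|\Sigma-\Gamma\|_F^2.$$
Now use $2\langle x-x^+,x^+-z\rangle=\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2$ and $L\le1/\lambda$. ∎

**Proof of Lemma 2.3.** To a partition $0=k_0<\dots<k_{m+1}=n$ associate the sum $\sum_{i=1}^{m+1}\langle Q_{k_i},\Gamma_{k_i}-\Gamma_{k_{i-1}}\rangle$. Deleting an interior point $k_i$ changes this sum by at most $a_ib_i$, where
$$a_i=\|Q_{k_{i+1}}-Q_{k_i}\|_F,\qquad b_i=\|\Gamma_{k_i}-\Gamma_{k_{i-1}}\|_F.$$
Geometric means are bounded by power means, so
$$\min_{1\le i\le m}a_ib_i\le\Big(\prod_i a_i\Big)^{1/m}\Big(\prod_i b_i\Big)^{1/m}\le m^{-1/2}V_2(Q)\cdot m^{-1/p}V_p(\Gamma).$$
Start from the full partition and repeatedly delete a minimizing point. The final sum is $\langle Q_n-Q_0,\Gamma_n-\Gamma_0\rangle$, whose absolute value is at most $V_2(Q)V_p(\Gamma)$. ∎

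## Appendix B Proofs of AGS-GD

**Proof of Theorem 3.1.** Assume $f(x_*)=0$, so that every $f_\Gamma$ is nonnegative. Write $R=\|x_0-x_*\|$, $\kappa=\kappa_p(T)$, and
$$Z_1=\frac1T\sum_{t=1}^T\|\Sigma_t\|_F^2,\qquad Z_2=\sum_{T/2<t\le T}\frac{\|\Sigma_t-\Theta_t\|_F^2}{T-t+1},\qquad Z_3=\kappa^2V_p(\Theta)^2.$$
Let $Z=Z_1+Z_2+Z_3$.

*Step 1: blocks and reference matrices.* Let $K=\lfloor\log_2(T+1)\rfloor-1\ge1$. Split $\{1,\dots,T\}$ into consecutive blocks $I_0,\dots,I_K$ of lengths
$$n_0=T+1-2^K,\qquad n_k=2^{K-k}\quad(1\le k\le K).$$
Then $n_0>T/2$, $n_1>T/8$, $n_K=1$, and $2\le n_k/n_{k+1}\le6$ for $k<K$. For $k\ge1$ and $t\in I_k$ we have $t>T/2$ and $T-t+1<2n_k$.

Put $\Gamma_0=0$. For $1\le k\le K$, let $\Gamma_k$ be an element of $\{\Theta_t:t\in I_k\}$ of least Frobenius norm. Put $\Gamma_{K+1}=\Gamma_K$, and define
$$e_k=\frac L{4n_k}\sum_{t\in I_k}\|\Sigma_t-\Gamma_k\|_F^2\qquad(0\le k\le K).$$

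For $k\ge1$, let $\omega_k$ be the diameter of $\{\Theta_t:t\in I_k\}$. The vector $(\omega_k)$ has $\ell^p$ norm at most $V_p(\Theta)$. Since $\kappa\ge\max\{1,K^{1/2-1/p}\}$, it follows that $\sum_k\omega_k^2\le Z_3$. Thus $e_0\le LZ_1/2$ and $\sum_{k\ge1}e_k\le LZ_2+LZ_3/2$, so
$$\sum_{k=0}^Ke_k\le LZ.\tag{7}$$

For a sequence of matrices $Y_0=0,Y_1,\dots,Y_{K+1}$, set
$$\mathcal I(Y)=\sum_{k=1}^{K+1}\langle Y_k,\Gamma_k-\Gamma_{k-1}\rangle.$$
Bound the first term by Cauchy–Schwarz. For the others, apply Lemma 2.3 with the sequence $\Gamma_1,\Gamma_1,\Gamma_2,\dots,\Gamma_{K+1}$. This gives
$$|\mathcal I(Y)|\le U\,V_2(Y),\qquad U:=\|\Gamma_1\|_F+2\kappa V_p(\Theta).\tag{8}$$
Moreover $\|\Gamma_1\|_F^2\le\frac1{n_1}\sum_{t\in I_1}\|\Theta_t\|_F^2\le16Z_1+4Z_2$, so
$$U^2\le32Z.\tag{9}$$

*Step 2: potentials.* Let $a_k$ be the iterate just before the first step of $I_k$, and let $a_{K+1}=x_T$. In particular $a_0=x_0$. For $0\le k\le K$ define
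$$\Psi_k(\Gamma)=\min_z\Big\{f_\Gamma(z)+\frac{\|z-a_k\|^2}{\lambda n_k}\Big\},\qquad D_k=\frac{\|a_{k+1}-a_k\|^2}{4\lambda n_k},$$
and let $z_k$ be the minimizer at $\Gamma=\Gamma_k$. Put $\Psi_{K+1}(\Gamma)=f_\Gamma(x_T)$ and $z_{K+1}=x_T$. For $0\le k\le K+1$ let
$$h_k=\Psi_k(\Gamma_k)\ge0,\qquad Q_k=Q(z_k,\Gamma_k).$$
Then $Q_0=0$ and $f(x_T)\le h_{K+1}$. Taking $z=x_*$ in $\Psi_0(0)$ gives $h_0\le2R^2/(\lambda T)$.

For every $\Gamma$,
$$0\le\Psi_k(\Gamma)-h_k-\langle Q_k,\Gamma-\Gamma_k\rangle\le\tfrac L4\|\Gamma-\Gamma_k\|_F^2.\tag{10}$$
For $k=K+1$ this is Lemma 2.1. For $k\le K$, the expression minimized in $\Psi_k$ is jointly convex and has gradient $(0,Q_k)$ at $(z_k,\Gamma_k)$, which gives the lower bound. The upper bound follows from Lemma 2.1 on taking $z=z_k$.

*Step 3: comparing consecutive potentials.* We claim that, for $0\le k\le K$,
$$\Psi_{k+1}(\Gamma)\ge\Psi_k(\Gamma)-8D_k\quad\text{for every }\Gamma,\tag{11}$$
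$$\Psi_{k+1}(\Gamma_k)\le h_k-D_k+13e_k.\tag{12}$$

For $k<K$, inequality (11) follows from $\|z-a_k\|^2\le2\|z-a_{k+1}\|^2+2\|a_{k+1}-a_k\|^2$ and $n_k\ge2n_{k+1}$. For $k=K$, take $z=x_T$ in $\Psi_K$.

To prove (12), choose $t_*\in I_k$ minimizing $f_{\Gamma_k}(x_t)$, and put $y=x_{t_*}$. Average Lemma 2.2 over $t\in I_k$, with $\Gamma=\Gamma_k$ and $z=z_k$. By the definition of $h_k$,
$$f_{\Gamma_k}(y)\le h_k-\frac{\|a_k-z_k\|^2+\|a_{k+1}-z_k\|^2}{2\lambda n_k}+e_k\le h_k-D_k+e_k.$$
If $k=K$, then $y=x_T$ and (12) follows. If $k<K$, sum Lemma 2.2 over the steps of $I_k$ after $t_*$, now with $z=y$. The minimality of $f_{\Gamma_k}(y)$ gives $\|a_{k+1}-y\|^2\le2\lambda n_ke_k$. Hence
$$\Psi_{k+1}(\Gamma_k)\le f_{\Gamma_k}(y)+\frac{2n_ke_k}{n_{k+1}}\le f_{\Gamma_k}(y)+12e_k,$$
which proves (12).

*Step 4: summing the descent inequalities.* Write
$$W=V_2(Q_0,\dots,Q_{K+1}),\qquad D=\sum_{k=0}^KD_k,\qquad A=h_0+13\sum_{k=0}^Ke_k.$$
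By (10), $h_{k+1}\le\Psi_{k+1}(\Gamma_k)+\langle Q_{k+1},\Gamma_{k+1}-\Gamma_k\rangle$. Insert (12), sum over $k$, and use (8):
$$h_{K+1}+D\le A+UW.\tag{13}$$

*Step 5: bounding $W$.* Let $j<k$. By (10) and (11), for every $\Gamma$,
$$h_j+\langle Q_j,\Gamma-\Gamma_j\rangle-8\sum_{i=j}^{k-1}D_i\le\Psi_k(\Gamma)\le h_k+\langle Q_k,\Gamma-\Gamma_k\rangle+\tfrac L4\|\Gamma-\Gamma_k\|_F^2.$$
The choice $\Gamma=\Gamma_k+\frac2L(Q_j-Q_k)$ yields
$$\frac1L\|Q_k-Q_j\|_F^2\le h_k-h_j-\langle Q_j,\Gamma_k-\Gamma_j\rangle+8\sum_{i=j}^{k-1}D_i.\tag{14}$$

Take indices $0=k_0<\dots<k_m=K+1$ attaining $W$. We may include the endpoints, since adding them cannot decrease the sum. Put $Y_0=0$, and $Y_k=Q_{k_{i-1}}$ for $k_{i-1}<k\le k_i$. Then $V_2(Y)\le W$. Summing (14) over this partition and using (8) and (13),
$$\frac{W^2}L\le h_{K+1}-h_0-\mathcal I(Y)+8D\le8(h_{K+1}+D)+UW\le8A+9UW.$$
Therefore $W\le9LU+\sqrt{8LA}$. Substituting into (13) and using (7) and (9),
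$$f(x_T)\le A+9LU^2+U\sqrt{8LA}\le2A+11LU^2\le\frac{4R^2}{\lambda T}+378LZ.$$
This proves (4) with the cost (5).

*The last sentence of the theorem.* Here we follow [1]. Lemma 2.2 with $\Gamma=\Sigma_t$ and $z=x_*$, together with Lemma 2.1, gives
$$\sum_{t=1}^Tf_{\Sigma_t}(x_t)\le\frac{R^2}{2\lambda}+\frac L4TZ_1.$$
So some $t>T/2$ satisfies $f_{\Sigma_t}(x_t)\le R^2/(\lambda T)+LZ_1/2$. Each step decreases its own smoothed function, so
$$f_{\Sigma_{i+1}}(x_{i+1})\le f_{\Sigma_i}(x_i)+B(\Sigma_i,\Sigma_{i+1}).$$
Sum over $t\le i<T$ and use $f\le f_{\Sigma_T}$. ∎

## Appendix C Proofs of the Lower Bounds

We first construct two scalar sequences, and then build an objective from them. For real sequences $a,b$ and integers $j<k$, write $\Delta a_i=a_i-a_{i-1}$ and define the bilinear form
$$E_{j,k}(a,b)=\sum_{j<i\le t\le k}\Delta a_i\,\Delta b_t=\sum_{i=j+1}^k\Delta a_i\,(b_k-b_{i-1})=\sum_{t=j+1}^k(a_t-a_j)\,\Delta b_t.$$
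The last two expressions show that $|E_{j,k}(a,b)|$ is at most the total variation of either sequence on $[j,k]$ times the oscillation (maximum minus minimum) of the other. Also,
$$E_{j,k}(a,a)=\tfrac12(a_k-a_j)^2+\tfrac12\sum_{t=j+1}^k(\Delta a_t)^2.\tag{15}$$

**Lemma C.1.** Let $J\ge1$ be an integer and $P=400^J$. There are $P$-periodic sequences $q,r$ such that, with $\rho=q+r$ and for all $j<k$:

(a) $q_0=0$, $\;0\le q_k\le CP$, and $1\le r_k\le CP$;

(b) $|\rho_k-\rho_j|\le C\min\{k-j,P\}^{1/2}$;

(c) $E_{j,k}(q,r)\ge4(k-j)$, and $E_{j,k}(q,r)\ge4J^2(k-j)$ if $k-j\ge P$.

**Proof.** For $1\le l\le J$ let
$$\alpha^l_t=20^l\cos\frac{2\pi t}{400^l},\qquad\beta^l_t=20^l\sin\frac{2\pi t}{400^l},$$
and put $\alpha=\sum_ll\,\alpha^l$ and $\beta=\sum_l\beta^l$.

Fix $j<k$, and write $E=E_{j,k}$ and $\tau=k-j$. Let $m$ be the largest element of $\{0,\dots,J\}$ with $400^m\le\tau$. On $[j,k]$, both $\alpha^l$ and $\beta^l$ have total variation at most $v_l=2\pi\tau\,20^{-l}$ and oscillation at most $o_l=\min\{2\cdot20^l,v_l\}$. Summing geometric series on either side of $m$ gives
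$$\sum_lo_l\le C\sqrt\tau,\qquad\sum_ll\,o_l+\sum_{l>m}l\,v_l\le C(m+1)\sqrt\tau.\tag{16}$$

Expand $E(\alpha,\beta)$ by bilinearity. For $i\le l$, both $|E(\alpha^i,\beta^l)|$ and $|E(\alpha^l,\beta^i)|$ are at most $o_iv_l$, and their coefficients in the expansion are at most $l$. We group the terms by their larger index $l$.

- By (16), all terms with $l>m$ together have absolute value at most $C(m+1)\tau$.
- For each $l\le m$, the terms with $i<l$ together have absolute value at most $2l\,v_l\sum_{i<l}2\cdot20^i\le\frac{8\pi}{19}l\tau\le\frac32l\tau$.
- For the diagonal term, the sequence $\alpha^l_t\Delta\beta^l_t$ has period $400^l$, is bounded by $2\pi$, and has mean $\frac12400^l\sin(2\pi/400^l)\ge3$. Also $|\alpha^l_j(\beta^l_k-\beta^l_j)|\le2\cdot400^l$. Hence $E(\alpha^l,\beta^l)\ge3\tau-12\cdot400^l$.

Since $\sum_{l\le m}l\,400^l\le Cm\tau$, these estimates give
$$E(\alpha,\beta)\ge\big(\tfrac34m^2-C(m+1)\big)\tau.$$

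To obtain positivity for small $m$ as well, let $\chi_t=(-1)^t$, $\tilde\alpha=\alpha+w\chi$ and $\tilde\beta=\beta+w\chi$. By (15), $E(\chi,\chi)\ge2\tau$. The increments of $\alpha$ and $\beta$ are bounded by a universal constant, so $|E(\alpha,\chi)|+|E(\chi,\beta)|\le C\tau$. For a sufficiently large universal constant $w$ we therefore have
$$E(\tilde\alpha,\tilde\beta)\ge\big(\tfrac34m^2-C(m+1)+2w^2-Cw\big)\tau\ge\tfrac12(m+1)^2\tau.$$
By (15) and (16), $E(\tilde\alpha,\tilde\alpha)\le C_0(m+1)^2\tau$ for a universal $C_0$.

Set $q=\tilde\alpha$ and $r=(2C_0+8)\tilde\beta-\tilde\alpha$. Then $E(q,r)\ge4(m+1)^2\tau$, which gives (c). Since $\rho=(2C_0+8)\tilde\beta$, part (b) follows from (16) and periodicity.

Both sequences are bounded in absolute value by $CJ20^J\le CP$. Parts (b) and (c) are unaffected by adding constants to $q$ and $r$, or by a common shift of the index. Shift the index so that $q$ is smallest at $0$, and add constants so that $\min q=0$ and $\min r=1$. This gives (a). ∎

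**Lemma C.2.** There is a universal constant $C_1$ with the following property. Let $J,P,\rho$ be as in Lemma C.1, let $K$ be a positive multiple of $P$, and let $T\ge2^{C_1JK}$. Put
$$N=\big\lceil(K+2)T^2\max_k\rho_k^2\big\rceil,\qquad d=K+N.$$
There are a convex, $1$-smooth $f\ge0$ on $\mathbb R^d$, a point $x_0$ with $f(x_0)=0$, and a nondecreasing map $t\mapsto k(t)\in\{0,\dots,K\}$, such that Algorithm 1 with $\lambda=1$ and $\Sigma_t=\sqrt{2/N}\,\rho_{k(t)}I_d$ satisfies $f(x_T)\ge J^2K$.

**Proof.** Write points of $\mathbb R^d$ as $(\xi,y)\in\mathbb R^K\times\mathbb R^N$. The function $f$ will be a smoothed maximum of $K+1$ convex pieces, and the run will activate them in order.

*Step 1: dependence on $y$.* Define affine functions of one variable by $\ell_0=0$ and
$$\ell_k(v)=\ell_{k-1}(v)+\Delta q_k\,(v-r_{k-1})-2.$$
The slope of $\ell_k$ is $q_k\ge0$. By Lemma C.1(a), there is a positive integer $M\le CP^2$ bounding every product $|\Delta q_i|\,|r_k-r_{i-1}|$. Using Lemma C.1(c) in the first line below, we get
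$$\begin{aligned}\ell_k(r_k)-\ell_j(r_k)&=E_{j,k}(q,r)-2(k-j)\ge2&&(j<k),\\ \ell_k(r_k)-\ell_j(r_k)&\ge2-M(j-k-1)&&(j>k).\end{aligned}\tag{17}$$

*Step 2: dependence on $\xi$.* Let $b=2M+1$ and $n_k=b^{2(K-k)}$ for $1\le k\le K$. Then $\sum_kn_k\le b^{2K}\le2^{C_1JK}$ for a universal $C_1$. Choose $g_1,\dots,g_K\in\mathbb R^K$ with
$$\|g_k\|^2=\frac1{n_k},\qquad\langle g_i,g_k\rangle=-\frac M{n_i}\quad(i<k).$$
To see that these vectors exist, consider the prescribed Gram matrix of the vectors $\sqrt{n_k}\,g_k$. It has unit diagonal and off-diagonal entries $-Mb^{-|i-k|}$. Since $2M/(b-1)=1$, it is strictly diagonally dominant, hence positive definite.

Put $g_0=0$ and $a_k=\sum_{i>k}n_ig_i$ for $0\le k\le K$. Then $a_K=0$ and $a_k=a_{k-1}-n_kg_k$. Direct calculation gives
$$\begin{aligned}\langle g_j,a_k\rangle&=-M\sum_{i>k}n_i/n_j\in[-1,0]&&(1\le j\le k),\\ \langle g_j,a_k\rangle&=1-M(j-k-1)+\langle g_j,a_j\rangle&&(j>k).\end{aligned}$$
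Let $S_0=\{a_0\}$, and for $k\ge1$ let $S_k$ be the segment from $a_{k-1}$ to $a_k$. Checking the endpoints shows that, for $\xi\in S_k$,
$$\langle g_k,\xi\rangle\ge-1,\qquad\langle g_j,\xi\rangle\le0\ \ (j<k),\qquad\langle g_j,\xi\rangle\le1-M(j-k-1)\ \ (j>k).\tag{18}$$

*Step 3: the objective.* Define
$$G_k(\xi,y)=\langle g_k,\xi\rangle+\ell_k(\|y\|),\qquad G=\max_{0\le k\le K}G_k,\qquad f(x)=\min_z\Big\{G(z)+\tfrac12\|z-x\|^2\Big\}.$$
Each $G_k$ is convex because $q_k\ge0$. We use two standard facts [16]. First, the Moreau envelope $f$ of a finite convex function $G$ is convex and $1$-smooth, and $\nabla f(z+v)=v$ whenever $v\in\partial G(z)$. Second, $x\mapsto x-\nabla\phi(x)$ is nonexpansive for every convex, $1$-smooth $\phi$.

By (17) and (18),
$$G(\xi,y)=G_k(\xi,y)\qquad\text{whenever }\xi\in S_k\text{ and }\|y\|=r_k.\tag{19}$$
For $\xi\in S_k$ and a unit vector $e\in\mathbb R^N$, it follows that $(g_k,q_ke)\in\partial G(\xi,r_ke)$. Hence
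$$\nabla f(\xi+g_k,\rho_ke)=(g_k,q_ke).\tag{20}$$

We have $G\ge G_0=0$, and $G$ is nondecreasing in $\|y\|$. So (19) with $k=0$ gives $G(a_0,0)=0$. Thus $f\ge0$, and $f$ vanishes at $x_0:=(a_0,0)$.

*Step 4: the trajectory.* Let $k(t)=0$ for the first $T-\sum_{k\ge1}n_k$ steps. Then let $k(t)$ equal $1$ for $n_1$ steps, $2$ for $n_2$ steps, and so on. Define $\xi_0=a_0$ and $\xi_t=\xi_{t-1}-g_{k(t)}$. Then $\xi_t\in S_{k(t)}$ and $\xi_T=0$.

Fix $t$, put $k=k(t)$, and write $\Sigma_tu=(u',u'')\in\mathbb R^K\times\mathbb R^N$. Its coordinates are independent with variance $\rho_k^2/N$, so
$$\mathbb E\|u'\|^2=\frac{K\rho_k^2}N,\qquad\mathbb E(\|u''\|-\rho_k)^2\le\frac{\mathbb E(\|u''\|^2-\rho_k^2)^2}{\rho_k^2}=\frac{2\rho_k^2}N.$$
Let $e=u''/\|u''\|$, which has mean zero. By (20), $\mathbb E\nabla f(\xi_{t-1},\rho_ke)=(g_k,0)$. Since $\nabla f$ is $1$-Lipschitz,
$$\big\|\nabla f_{\Sigma_t}(\xi_{t-1},0)-(g_k,0)\big\|\le\mathbb E\big\|(u',u''-\rho_ke)\big\|\le\rho_k\sqrt{\frac{K+2}N}\le\frac1T.$$
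Nonexpansiveness of the gradient step on $f_{\Sigma_t}$ now gives
$$\|x_t-(\xi_t,0)\|\le\|x_{t-1}-(\xi_{t-1},0)\|+1/T.$$
Therefore $\|x_T\|\le1$.

By periodicity $q_K=q_0=0$. So $G_K(\xi,y)=\langle g_K,\xi\rangle+E_{0,K}(q,r)-2K$ is affine, with slope of norm $1$. It follows that $f\ge G_K-\frac12$. By Lemma C.1(c),
$$f(x_T)\ge4J^2K-2K-\tfrac32\ge J^2K.\qquad∎$$

**Proof of Theorem 4.1.** Replacing $f$ by $La^2f(\cdot/a)$, $\Sigma_t$ by $a\Sigma_t$, $x_0$ by $ax_0$, and the step size $1$ by $1/L$ multiplies the iterates by $a$ and the error by $La^2$. So it suffices to treat $L=1$ and one value of $s$ of our choosing. Let $\nu=\lfloor\log_2(T+1)\rfloor$, and let $\nu_0$ be a sufficiently large universal constant.

Suppose first that $\nu<\nu_0$, so that $\kappa_p(T)\le\nu_0$. Take $d=1$, with $f(x)=x^2/2$ for $x\ge0$ and $f(x)=x^2/4$ for $x<0$. Let $x_0=0$, $\sigma_T=1$, and $\sigma_t=\varepsilon\in(0,1)$ for $t<T$. Then (6) holds with $s=1$. As $\varepsilon\to0$, we have $x_T\to-\mathbb Ef'(u)=-1/(4\sqrt\pi)$, and so $f(x_T)\to1/(64\pi)$. A small $\varepsilon$ proves the claim.

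Now suppose that $\nu\ge\nu_0$. Put $\gamma=\frac12-\frac1p\in[-\frac12,\frac12]$ and, with the convention $1/0=\infty$,
$$J=\Big\lfloor\min\Big\{\tfrac13\log_{400}\nu,\ \frac1{|\gamma|}\Big\}\Big\rfloor\ge1,\qquad P=400^J.$$
Then $P\le\nu^{1/3}$ and $P^{|\gamma|}\le400$. By the choice of $\nu_0$, we also have $C_1JP^2\le\nu-1$.

If $\gamma\le0$, take $K=P^2$. If $\gamma>0$, take the largest multiple $K$ of $P$ with $C_1JK\le\nu-1$. In both cases $P^2\le K\le C\nu$ and $T\ge2^{\nu-1}\ge2^{C_1JK}$. Lemma C.2 provides an instance with $f(x_T)-f(x_*)\ge J^2K$, in dimension $d\le CKT^2P^2\le CT^3$.

We next check (6). Write $\gamma_+=\max\{\gamma,0\}$. By Lemma C.1,
$$|\rho_k-\rho_j|\le CP^{\gamma_+}(k-j)^{1/p}\le C(k-j)^{1/p},\qquad\rho_k\le CP=CP^{2\gamma}P^{2/p}\le CK^{1/p}.$$
The map $k(t)$ is nondecreasing, and $\|\sqrt{2/N}\,I_d\|_F\le2$. Hence (6) holds with $s=CK^{1/p}$, and
$$f(x_T)-f(x_*)\ge J^2K\ge c\,(JK^\gamma)^2s^2.$$

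It remains to show that $\kappa_p(T)\le CJK^\gamma$. Comparison with an integral gives
$$\kappa_p(T)\le1+\int_1^\nu v^{\gamma-1}\,dv\le1+\nu^{\gamma_+}\min\{\ln\nu,1/|\gamma|\}\le CJ\nu^{\gamma_+}.$$
If $\gamma\le0$, then $K^\gamma=P^{2\gamma}\ge400^{-2}$. If $\gamma>0$, the maximality of $K$ gives $\nu\le CJK$, and $J^\gamma\le J^{1/J}\le2$. In both cases $\nu^{\gamma_+}\le CK^\gamma$, as required. ∎

**Proof of Corollary 4.2.** The upper bound is Theorem 3.1 with $\Theta_t=\Sigma_t$, together with $\kappa_p(T)\ge1$. Theorem 4.1 gives $\mathcal W\ge cL\kappa_p(T)^2s^2$.

For the remaining term, take $f(x)=Lx^2/(4T)$ on $\mathbb R$ and $x_0=R$. Smoothing does not change the gradient of a quadratic, so $x_T=(1-\frac1{2T})^TR\ge R/2$. Hence $\mathcal W\ge LR^2/(16T)$. Averaging the two lower bounds completes the proof. ∎
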